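# A Pathwise Proof of the Distortion–Perception Bounds for MAP-RPS

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP-RPS (Zhang et al., 2026) solves an inverse problem by adding noise to a maximum a posteriori (MAP) estimate and running a diffusion posterior sampler from the result. Its main theorem bounds the Wasserstein-2 distance between the output and the data. The published argument combines the Brascamp–Lieb inequality with an optimal-transport estimate for Fokker–Planck flows. We replace these by a change of variables and a scalar differential inequality along sample paths.

The theorem needs one correction, because as printed it fails for a two-pixel Gaussian inpainting problem, even with the exact score. Its Lipschitz constant must be that of $s_\theta(x)+x$, not of $s_\theta(x)$. With this correction we prove the printed inequality for the same class of scores, improve its leading constant by $\sqrt2$, and remove a side condition and the smoothness assumptions on the posterior. Gaussian examples show that the corrected bound is sharp. The accompanying distortion theorems follow in stronger form and need no correction.

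## 1 Introduction

An estimator for a Bayesian inverse problem can be judged by its distance to the true signal, or by the distance from its distribution to that of real signals. These two criteria, distortion and perception, compete with each other (Blau & Michaeli, 2018; Freirich et al., 2021). Diffusion models (Song et al., 2021) provide approximate posterior samplers (Chung et al., 2023), which favor perception, whereas point estimates favor distortion.

Zhang et al. (2026) connect the two regimes with MAP-RPS. Stage 1 computes the MAP estimate. Stage 2 diffuses it up to a time $t_0$ and samples back to time $0$. We cite their numbered statements with the prefix Z. For strongly log-concave posteriors, Theorem Z-3.2 bounds the distortion of Stage 1. Their main result, Theorem Z-3.5, bounds the perception error of the whole procedure.

Their proof estimates the posterior variance by the Brascamp–Lieb inequality, and the distance from mean to mode by a Gaussian comparison. It then applies a contraction lemma for convolution and an estimate of Kwon et al. (2022). That estimate carries most of the difficulty, since it is obtained by differentiating the Wasserstein distance along two Fokker–Planck equations.

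This paper gives a proof in two steps. Comparing the posterior density with a dilation of itself bounds the second moment about the mode, which settles Stage 1. Driving the sampler with the noise of the reversed forward process makes the error differentiable in time, and one integration settles Stage 2. The only stochastic input is the reverse-time equation on which the sampler is based, and we include its short derivation. The moment bound and the use of shared noise are both known; Appendix A gives the credits.

The calculation also exposes a sign error. **Theorem Z-3.5 is false as printed**, so no proof of its literal statement exists. Correcting the sign amounts to increasing the Lipschitz constant by one. We prove the corrected theorem, state what survives under the unchanged hypotheses, and show that both bounds are sharp.

## 2 Backgrounds

### 2.1 Diffusion models

Let $X\in\mathbb R^n$ be the signal and $Y$ the observation. Let $\bar\alpha_t$ be a strictly decreasing schedule, $C^1$ on $[0,T)$, with $\bar\alpha_0=1$ and $\bar\alpha_T=0$. The variance-preserving forward process is

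$$
dX_t=f(t)X_t\,dt+g(t)\,dW_t,\qquad X_0=X,\qquad g^2=-\frac{d}{dt}\log\bar\alpha_t,\qquad f=-\frac{g^2}{2},
\tag{1}
$$

where the Brownian motion $W$ is independent of $(X,Y)$. Thus $X_t-\sqrt{\bar\alpha_t}X$ has law $\mathcal N(0,(1-\bar\alpha_t)I)$ and is independent of $(X,Y)$. We write $s^*(x,y,t)=\nabla_x\log p_t(x\mid y)$ for the posterior score, and fix $t_0<T$.

### 2.2 Re-noised posterior sampling

The reverse-time SDE with a score field $s$ is, in integral form,

$$
x_t=x_{t_0}+\int_t^{t_0}g^2(r)\Big(\tfrac12x_r+s(x_r,Y,r)\Big)\,dr+N_t,\qquad 0\le t\le t_0.
\tag{2}
$$

Here $N$ is a *reverse noise*: a continuous centered Gaussian process with independent increments, $N_{t_0}=0$, and $\operatorname{Cov}(N_t)=\big(\int_t^{t_0}g^2\big)I$. It is required to be independent of $(x_{t_0},Y)$.

Let $X_{\rm MAP}$ be the mode of $p_{X\mid Y}$. MAP-RPS draws $x_{t_0}\sim\mathcal N(\sqrt{\bar\alpha_{t_0}}X_{\rm MAP},(1-\bar\alpha_{t_0})I)$, solves (2) with an approximate score $s_\theta$, and returns $x_0$. The law of the output, averaged over $Y$, is denoted $p_{0\to t_0\to0}$. The score error is

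$$
\Delta_t(Y)=\mathbb E\big[\|s_\theta(X_t,Y,t)-s^*(X_t,Y,t)\|^2\,\big|\,Y\big].
$$

### 2.3 The distortion–perception bounds

The least mean squared error, $D^*$, is attained by $X_{\rm MMSE}=\mathbb E[X\mid Y]$. Perception is measured by $W_2(p,q)$, the infimum of $(\mathbb E\|A-B\|^2)^{1/2}$ over pairs with $A\sim p$ and $B\sim q$. A map $h$ is *one-sided $L$-Lipschitz*, for $L\in\mathbb R$, if

$$
\langle h(x)-h(x'),\,x-x'\rangle\le L\|x-x'\|^2\qquad\text{for all }x,x'.
$$

Theorem Z-3.5 assumes a $\mu$-strongly log-concave posterior, the side condition

$$
\mu\ge2\pi\,(\sup p_{X\mid Y})^{-n/2},
\tag{3}
$$

and the regularity conditions of Kwon et al. (2022). It also assumes that

$$
s_\theta\text{ is one-sided }L_s\text{-Lipschitz in }x,\qquad
\int_0^Tg^2(r)\,\bar\alpha_r^{\frac12-L_s}\Delta_r^{1/2}\,dr\le\epsilon_{\rm score}.
\tag{4}
$$

Its conclusion is

$$
W_2(p_X,p_{0\to t_0\to0})\le\bar\alpha_{t_0}^{1-L_s}\sqrt{2n/\mu}+\epsilon_{\rm score}.
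\tag{5}
$$

The conditions of Kwon et al. include boundedness of $g$, which is incompatible with $\bar\alpha_T=0$. We therefore read them on compact subintervals of $[0,T)$.

## 3 Stage-wise bounds by dilation and coupling

This section states the bounds for the two stages and then for the latent variant. The proofs are in Appendices B and C.

### 3.1 Stage 1: The second moment about the mode

**Definition 3.1.** A density $p$ is *$\mu$-strongly log-concave*, for $\mu>0$, if $p(x)e^{\mu\|x\|^2/2}$ is log-concave.

For a positive $C^2$ density this says $-\nabla^2\log p\succeq\mu I$. The definition also admits nonsmooth densities and convex constraints. We use the upper semicontinuous version of $p$, which has a unique mode.

**Theorem 3.2.** *If $p_{X\mid Y}$ is almost surely $\mu$-strongly log-concave, then*

$$
\mathbb E\big[\|X-X_{\rm MAP}\|^2\,\big|\,Y\big]\le n/\mu .
\tag{6}
$$

*Consequently,*

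$$
D^*+\mathbb E\|X_{\rm MAP}-X_{\rm MMSE}\|^2=\mathbb E\|X-X_{\rm MAP}\|^2\le n/\mu .
$$

For smooth potentials, (6) is Proposition 1(ii) of Durmus & Moulines (2019). It gives both conclusions of Theorem Z-3.2, namely $\mathbb E\|X_{\rm MAP}-X_{\rm MMSE}\|\le\sqrt{n/\mu}$ and $\mathbb E\|X-X_{\rm MAP}\|^2\le D^*+n/\mu$, without condition (3). Bounding the variance and the bias together is what saves the factor $\sqrt2$ below.

### 3.2 Stage 2: The perception error along sample paths

**Assumption 3.3.** The field $s_\theta$ is measurable, and continuous in $(x,t)$. There are constants $L\in\mathbb R$ and $\epsilon_{\rm score}<\infty$ such that, for almost every $y$:

- (H.1) the map $x\mapsto s_\theta(x,y,t)+x$ is one-sided $L$-Lipschitz for every $t\le t_0$;
- (H.2) $\displaystyle\int_0^{t_0}g^2(r)\,\bar\alpha_r^{\frac12-L}\Delta_r(y)^{1/2}\,dr\le\epsilon_{\rm score}$.

Continuity is already part of the conditions of Kwon et al. Condition (H.1) is the first condition in (4) with $L=L_s+1$, so it excludes no score that Zhang et al. allow.

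**Theorem 3.4.** *If $p_{X\mid Y}$ is almost surely $\mu$-strongly log-concave and Assumption 3.3 holds, then*

$$
W_2(p_X,p_{0\to t_0\to0})\le\bar\alpha_{t_0}^{1-L}\sqrt{n/\mu}+\epsilon_{\rm score}.
\tag{7}
$$

Equation (2) is singular at $t_0=T$. If Assumption 3.3 holds for all $t_0<T$ with the same constants, then (7) passes to every weak limit of the outputs as $t_0\uparrow T$, because $W_2$ is lower semicontinuous.

**Corollary 3.5.** *Let the posterior be as in Theorem 3.4, and let $s_\theta$ be measurable and continuous in $(x,t)$. Under the unchanged hypotheses (4),*

$$
W_2(p_X,p_{0\to t_0\to0})\le\frac1{\bar\alpha_{t_0}}\Big(\bar\alpha_{t_0}^{1-L_s}\sqrt{n/\mu}+\epsilon_{\rm score}\Big).
\tag{8}
$$

For fixed $\epsilon_{\rm score}$, the bound (7) decreases in $t_0$ when $L<1$. This is the corrected form of Corollary Z-3.6, and exact scores satisfy its hypothesis. Indeed, the convolution of a $\mu_1$- and a $\mu_2$-strongly log-concave density is $(\mu_1^{-1}+\mu_2^{-1})^{-1}$-strongly log-concave (Saumard & Wellner, 2014). Hence $s^*$ satisfies (H.1) for $t>0$ with $L=1-\min(\mu,1)$. Our proofs do not use this fact.

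### 3.3 The bounds in latent space

LMAP-RPS runs both stages on a latent variable $Z\in\mathbb R^d$ and then applies a decoder $\mathcal D$. Let $\tilde p_{0\to t_0\to0}$ be the law of the decoded output.

**Theorem 3.6.** *Suppose that the hypotheses of Theorem 3.4 hold for $Z$, that $\mathcal D$ is $L_{\mathcal D}$-Lipschitz, and that $\mathcal D_\#p_{Z\mid Y}=p_{X\mid Y}$. Then*

$$
D^*+\mathbb E\|\mathcal D(Z_{\rm MAP})-X_{\rm MMSE}\|^2=\mathbb E\|X-\mathcal D(Z_{\rm MAP})\|^2\le L_{\mathcal D}^2\,d/\mu,
$$

$$
W_2(p_X,\tilde p_{0\to t_0\to0})\le L_{\mathcal D}\Big(\bar\alpha_{t_0}^{1-L}\sqrt{d/\mu}+\epsilon_{\rm score}\Big).
$$

The first bound strengthens Theorem Z-C.2. The second is the corrected form of Theorem Z-C.3.

## 4 Gaussian examples

We first show that the correction is necessary, and then that the corrected bounds are sharp. Throughout, $v=1/\bar\alpha_{t_0}-1$ and the schedule is smooth with $g>0$.

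### 4.1 A counterexample to the printed bound

Consider a coordinate of $X$ with law $\mathcal N(0,R^2)$, independent of $Y$ and of the other coordinates. Its MAP value is $0$, so the corresponding coordinate $u$ of $x_{t_0}/\sqrt{\bar\alpha_{t_0}}$ has law $\mathcal N(0,v)$. We compute the output for two scores.

- **Exact score.** By Lemma B.1, equation (2) samples the conditional law of $X$ given $(X_{t_0},Y)$. In this coordinate that law is $\mathcal N(\rho u,\rho v)$, where $\rho=R^2/(R^2+v)$. The output is centered with variance $\rho^2v+\rho v\le2v$.
- **Zero score.** The process $x_t/\sqrt{\bar\alpha_t}$ has no drift and gains variance $\int_0^{t_0}g^2/\bar\alpha=v$. The output is centered with variance $2v$.

In either case the triangle inequality in $L^2$ gives

$$
W_2(p_X,p_{0\to t_0\to0})\ge R-\sqrt{2v}.
\tag{9}
$$

Now let $X\sim\mathcal N(0,\operatorname{diag}(18^2,1))$, and let $Y$ be its second coordinate plus Gaussian noise of standard deviation $10^{-6}$. The posterior covariance is $\operatorname{diag}(18^2,\eta^2)$ with $\eta<10^{-6}$, so $\mu=1/324$. Condition (3) holds because its right side is $72\pi^2\eta<10^{-3}$. All laws are nondegenerate Gaussians and all drifts are affine, so the regularity conditions hold as well.

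Take $s_\theta=s^*$ and $\bar\alpha_{t_0}=1/9$, so that $v=8$. Then (4) holds with $L_s=0$ and $\epsilon_{\rm score}=0$. **The printed bound (5) asserts $W_2\le4$, whereas (9) gives $W_2\ge14$.**

The appendix of Zhang et al. writes the Lipschitz condition in two-sided form, but this does not save (5). Take $s_\theta=0$, which is $0$-Lipschitz. Then $\Delta_r\le2/(1-\bar\alpha_r)$, so (4) holds with

$$
\epsilon_{\rm score}=\sqrt2\int_0^1\frac{da}{\sqrt{a(1-a)}}=\pi\sqrt2 .
$$

Now (5) asserts $W_2<8.5$. Yet $W_2\ge14$, whether the sampler is run with $s_\theta$ or with $s^*$.

The error is in Lemma Z-B.3. The growth rate proved by Kwon et al. is $L_f+L_sg^2$, where $L_f=|f|$ is the Lipschitz constant of the forward drift. The lemma uses $f+L_sg^2$. Since $|f|-f=g^2$, restoring the sign replaces $L_s$ by $L_s+1$.

### 4.2 Sharpness of the corrected bounds

Let $X\sim\mathcal N(0,R^2I)$ be independent of $Y$, so that $\mu=R^{-2}$. In the first two cases, $\epsilon_{\rm score}$ is the integral in (H.2).

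**The initialization term.** Fix $L\le1$, take $s_\theta(x)=(L-1)x$, and let $R\to\infty$. The output law does not depend on $R$, so $W_2=\sqrt nR+O(1)$. Also $\Delta_r^{1/2}=(1-L)\sqrt{n\bar\alpha_r}\,R+O(1)$ uniformly on $[0,t_0]$, which gives

$$
\epsilon_{\rm score}=\big(1-\bar\alpha_{t_0}^{1-L}\big)\sqrt nR+O(1).
$$

The ratio of the two sides of (7) therefore tends to $1$.

**The score term.** Fix any $L$ and $R$, a unit vector $u$, and a continuous function $b\ge0$ that is not identically zero on $[0,t_0]$. Take $s_\theta=(L-1)x+Kb(t)u$ and let $K\to\infty$. The added term translates the output by $Ku\int_0^{t_0}g^2\bar\alpha^{1/2-L}b$. Both sides of (7) equal the length of this vector plus $O(1)$. Hence the weight in (H.2) cannot be lowered on any interval.

**The factor in (8).** Take $s_\theta=s^*$, $L_s=0$ and $\epsilon_{\rm score}=0$. The computation leading to (9), applied to every coordinate, gives $W_2\ge\sqrt n(R-\sqrt{2v})$. The right side of (8) is $\sqrt nR$. Letting $R\to\infty$ shows that the factor $1/\bar\alpha_{t_0}$ cannot be reduced.

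## 5 Conclusion

The distortion and perception guarantees for MAP-RPS follow from one dilation and one pathwise inequality. The distortion bounds hold with fewer hypotheses than originally stated. The perception bound holds, with a sharp constant, once the Lipschitz condition is placed on $s_\theta(x)+x$.

**Limitations and future work.** Like the original theorem, ours concerns an exact MAP estimate and a continuous-time sampler. Optimization and discretization errors remain to be included. Decay in $t_0$ requires $s_\theta$ to have a negative one-sided Lipschitz constant, which a learned score need not have. We have shown sharpness of the initialization term only for $L\le1$.

# Appendix

Appendix A compares the argument with earlier ones. Appendix B proves the bounds for MAP-RPS, and Appendix C transfers them to latent space.

## A More related works

**The moment bound.** Inequality (6) is standard. Durmus & Moulines (2019) state it for potentials with Lipschitz gradient, and it is commonly proved from the integration-by-parts identity $\mathbb E\langle X-m,-\nabla\log p(X)\rangle=n$. Our dilation is a finite-difference form of that identity, which needs no derivatives of $p$ and has no boundary terms.

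The Gaussian comparison of Zhang et al. instead ends with the inequality $(2\pi/\mu)^{n/2}\sup p\le1$, which does not follow from (3). In fact it forces $p=\mathcal N(m,I/\mu)$, as one sees by integrating $p(x)\le p(m)e^{-\mu\|x-m\|^2/2}$. Theorem 3.2 closes this gap.

**Stability of the sampler.** The closest result is Theorem 1 of Kwon et al. (2022), who also give its variance-preserving case with the correct sign. Under their regularity conditions, (7) can be assembled from that theorem, inequality (6), and contraction under convolution. This is the shortest route we know from the published estimates. It relies on the formula for the derivative of $W_2$ along continuity equations, and on smoothness and decay of both families of densities. Section B.3 needs none of these.

Synchronous coupling is a standard tool for diffusion samplers. Chung et al. (2022) use stochastic contraction to study re-noised initializations. Gao et al. (2023) and Tang & Zhao (2024) obtain $W_2$ bounds using regularity of the true score, with the score error measured along the sampler. Their bounds therefore do not give the error term in (H.2).

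We split the error as Beyler & Bach (2025) do, evaluating it on the true process and propagating it through the learned score. They work in discrete time, with bounded support and two-sided Lipschitz bounds. Strasman et al. (2026) also combine synchronous coupling with a one-sided condition on the learned drift.

Our differential inequality is the classical perturbation estimate for one-sided Lipschitz ODEs (Hairer et al., 1993, Section I.10). Applying it before taking expectations gives exactly the weight in (H.2), with no auxiliary parameter and no moment estimates for the sampler. The field $s+x$ is the score relative to the standard Gaussian, as used by Conforti et al. (2023).

## B Theoretical analysis for MAP-RPS

### B.1 Assumptions and lemmas

Under Assumption 3.3 the sampler is well defined path by path. Subtracting $N$ from (2) leaves an ODE, in decreasing time, whose right side is continuous and one-sided Lipschitz. Peano's theorem gives a solution, and the one-sided bound gives uniqueness and excludes blow-up. The output is thus a measurable function of $(x_{t_0},Y,N)$, and its law depends only on the law of this triple.

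The one lemma we need is the usual reverse-time equation (Anderson, 1982; Haussmann & Pardoux, 1986), which Zhang et al. take as background. We include a proof, in the spirit of Pardoux (1986), to show that it requires no regularity of the posterior. It uses Lévy's characterization: a continuous martingale that starts at $0$ and has quadratic covariation $tI$ is a Brownian motion independent of the initial $\sigma$-field (Karatzas & Shreve, 1991, Theorem 3.3.16).

**Lemma B.1.** *The forward process $(X_t)_{t\le t_0}$ satisfies (2) with $s=s^*$, for a reverse noise $N$ independent of $(X_{t_0},Y)$.*

*Proof.* Put $v_t=1/\bar\alpha_t-1$, so that $\dot v_t=g^2/\bar\alpha_t$. By (1), $X_t=\sqrt{\bar\alpha_t}\,U_{v_t}$, where $U_v=X+B_v$ and $B$ is a Brownian motion independent of $(X,Y)$. Define

$$
\mathcal G_v=\sigma(Y,\,U_w:w\ge v),\qquad
S_v=-\tfrac1v\,\mathbb E[B_v\mid\mathcal G_v]=-\tfrac1v\,\mathbb E[B_v\mid U_v,Y].
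$$

Differentiating the Gaussian kernel gives Tweedie's formula, $S_{v_t}=\sqrt{\bar\alpha_t}\,s^*(X_t,Y,t)$. Moreover $\mathbb E\|S_v\|\le\sqrt{n/v}$, which is integrable at $0$.

For $0\le a<b$, the bridge $B_a-\frac abB_b$ is independent of $\mathcal G_b$, so $\mathbb E[B_a\mid\mathcal G_b]=-aS_b$. Hence

$$
\mathbb E[U_a-U_b\mid\mathcal G_b]=(b-a)S_b=\mathbb E\Big[\int_a^bS_v\,dv\,\Big|\,\mathcal G_b\Big].
$$

With $V=v_{t_0}$, the process $H_a=U_a-U_V-\int_a^VS_v\,dv$ is therefore a continuous $(\mathcal G_a)$-martingale as $a$ decreases from $V$ to $0$. It differs from $B_a-B_V$ by a process of finite variation, so its quadratic covariation is $(V-a)I$. By Lévy's characterization it is a Brownian motion in $V-a$, independent of $\mathcal G_V$.

The product rule for $\sqrt{\bar\alpha_t}\,U_{v_t}$ now gives (2). The noise $N_t$ is the Wiener integral of $\sqrt{\bar\alpha_r}$ against $H_{v_r}$, taken from $t_0$ down to $t$. Its variance in each coordinate is $\int_t^{t_0}\bar\alpha_r\dot v_r\,dr=\int_t^{t_0}g^2$. ∎

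### B.2 Proof of Theorem 3.2

Fix $y$, write $p=p_{X\mid Y=y}$, and translate so that the mode is $0$. If $p(x)>0$, the function

$$
\phi(\tau)=\log p(\tau x)+\tfrac\mu2\tau^2\|x\|^2
$$

is concave on $[0,1]$. Since $0$ is the mode, $\phi(\tau)\le\phi(0)+\frac\mu2\tau^2\|x\|^2$. Thus $\phi'(0+)\le0$, and $\phi$ is nonincreasing. For $0<\tau<1$ and every $x$, it follows that

$$
p(\tau x)\ \ge\ p(x)\,e^{\frac\mu2(1-\tau^2)\|x\|^2}\ \ge\ p(x)\Big(1+\tfrac\mu2(1-\tau^2)\|x\|^2\Big).
$$

Integrating over $x$ gives

$$
\tau^{-n}\ \ge\ 1+\tfrac\mu2(1-\tau^2)\int\|x\|^2p(x)\,dx .
$$

As $\tau\uparrow1$ we have $(\tau^{-n}-1)/(1-\tau^2)\to n/2$, which proves (6). The remaining identity is the bias–variance decomposition. ∎

### B.3 Proof of Theorem 3.4

**The coupling.** Take the forward process $X_t$ and its noise $N$ from Lemma B.1. Using fresh randomness, draw $X'$ from the conditional law of $X$ given $(X_{t_0},Y)$. The triple $(X',X_{t_0},Y)$ has the law of $(X,X_{t_0},Y)$ and is independent of $N$. This independence is the reason for using $X'$ in place of $X$. Set

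$$
\hat X_{t_0}=X_{t_0}+\sqrt{\bar\alpha_{t_0}}\,(X_{\rm MAP}-X').
$$

Given $Y$, the vector $X_{t_0}-\sqrt{\bar\alpha_{t_0}}X'$ has law $\mathcal N(0,(1-\bar\alpha_{t_0})I)$. So $\hat X_{t_0}$ is a re-noised MAP estimate, and $(\hat X_{t_0},Y)$ is independent of $N$. Let $\hat X_t$ solve (2) from this point, with score $s_\theta$ and the same noise $N$. Then $\hat X_0\sim p_{0\to t_0\to0}$.

**The pathwise estimate.** The noise cancels in $e_t=\hat X_t-X_t$, so $e$ is absolutely continuous. Suppress the arguments $(Y,t)$ and put $\delta_t=s_\theta(X_t)-s^*(X_t)$. For almost every $t$,

$$
-\dot e_t=g^2\Big(\tfrac12e_t+s_\theta(\hat X_t)-s_\theta(X_t)+\delta_t\Big).
$$

Taking the inner product with $e_t/\|e_t\|$ and using (H.1) gives

$$
-\frac d{dt}\|e_t\|\le g^2\Big(\big(L-\tfrac12\big)\|e_t\|+\|\delta_t\|\Big).
$$

This also holds at almost every zero of $e$, because the derivative of $\|e_t\|$ vanishes at an interior minimum whenever it exists. Since $\frac d{dt}\bar\alpha_t^{1/2-L}=(L-\frac12)g^2\bar\alpha_t^{1/2-L}$, the inequality is equivalent to

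$$
-\frac d{dt}\Big(\bar\alpha_t^{\frac12-L}\|e_t\|\Big)\le g^2\,\bar\alpha_t^{\frac12-L}\|\delta_t\| .
$$

Integrating over $[0,t_0]$ yields, almost surely,

$$
\|\hat X_0-X\|\le\bar\alpha_{t_0}^{1-L}\|X'-X_{\rm MAP}\|+\int_0^{t_0}g^2(r)\,\bar\alpha_r^{\frac12-L}\|\delta_r\|\,dr .
\tag{10}
$$

Take $L^2$ norms conditionally on $Y$. Minkowski's inequality, (6) and (H.2) give

$$
\mathbb E\big[\|\hat X_0-X\|^2\,\big|\,Y\big]^{1/2}\le\bar\alpha_{t_0}^{1-L}\sqrt{n/\mu}+\epsilon_{\rm score}.
$$

Now square and average over $Y$. Since $(X,\hat X_0)$ is a coupling of $p_X$ and $p_{0\to t_0\to0}$, this proves (7). ∎

### B.4 Proof of Corollary 3.5

Under (4), condition (H.1) holds with $L=L_s+1$. For $r\le t_0$ we have $\bar\alpha_r^{1/2-L}\le\bar\alpha_{t_0}^{-1}\bar\alpha_r^{1/2-L_s}$, so (H.2) holds with the constant $\epsilon_{\rm score}/\bar\alpha_{t_0}$. Theorem 3.4 then gives (8). ∎

## C Theoretical analysis for LMAP-RPS

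*Proof of Theorem 3.6.* Given $Y$, the variables $X$ and $\mathcal D(Z)$ have the same law. By (6) applied to $Z$,

$$
\mathbb E\|X-\mathcal D(Z_{\rm MAP})\|^2=\mathbb E\|\mathcal D(Z)-\mathcal D(Z_{\rm MAP})\|^2\le L_{\mathcal D}^2\,d/\mu .
$$

The identity in the first claim is again the bias–variance decomposition.

For the second claim, let $(Z,\hat Z_0)$ be the coupling of Section B.3, constructed in latent space. Then $(\mathcal D(Z),\mathcal D(\hat Z_0))$ couples $p_X$ with $\tilde p_{0\to t_0\to0}$. Its root mean squared distance is at most $L_{\mathcal D}$ times that of $(Z,\hat Z_0)$, which Section B.3 bounds by $\bar\alpha_{t_0}^{1-L}\sqrt{d/\mu}+\epsilon_{\rm score}$. ∎
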